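\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\relu}{\mathbf{relu}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Rbar}{\overline{\mathbf{R}}}
\newcommand{\ybar}{\overline{\mathbf{y}}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}

\title{A short proof of the local Lipschitz bounds\\ for affine-ReLU functions}
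\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Avant and Morgansen which bounds the local Lipschitz constant of an affine-ReLU function by a weighted sum of spectral norms over nested bounding regions. We move the nominal pre-activation toward the perturbed one without changing its image under the ReLU, and then use once the fact that the ReLU does not increase distances. The argument takes a few lines and needs no lemmas, slopes, or convexity. It proves the theorem in full, and it also yields the sharper bound that the same authors obtained later. As an illustration, we use the same shift to tighten the bound when the layer is followed by max pooling.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Introduction}

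A trained neural network can respond very strongly to a slight change in its input \cite{Szegedy}, and Lipschitz bounds are a standard way to certify that this does not happen. For a layer $\relu(\bA\bx+\bb)$, the easiest such bound is $\norm{\bA}$. It holds because the ReLU does not increase distances, but it takes no account of neurons that are switched off near the input of interest.

Avant and Morgansen \cite{AM20} obtained a better local bound by enclosing the pre-activations in a growing sequence of regions, and keeping for each region only the rows of $\bA$ whose neurons can be active in it. We show that their bound follows from the same property of the ReLU as the bound $\norm{\bA}$. One only has to apply that property to a closer pair of points.

\subsection{Related work}

The main result of \cite{AM20} is its Theorem 2. The proof there cuts the segment from $\bb$ to $\bA\bx+\bb$ into pieces, estimates the change of the ReLU on each piece by a lemma with five cases, and adds the estimates.

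The closest work to ours, and the simplest earlier route to the theorem that we know, is the sequel \cite{AM21}. Its Theorem 1 finds the local Lipschitz constant of the scalar ReLU by tabulating a difference quotient for four sign patterns, and differentiating in two cases to show that the quotient is monotone. Its Theorem 2 collects the extremal secant slopes in a diagonal matrix which rescales the rows of $\bA$. The idea of a bound with fractionally rescaled rows is due to that paper. We compare the two arguments in Section \ref{sec:secant}.

Other work has also made use of inactive neurons. The method of \cite{Weng} bounds gradients by sorting neurons according to their possible activations, and the method of \cite{Huang} deletes the rows and columns that belong to locally constant neurons. The preimages of a ReLU layer, within which our shift takes place, are familiar from the study of invariance and invertibility \cite{Behrmann}. Finally, the global Lipschitz bound for max pooling that we use in Section \ref{sec:pooling} appears in \cite{Bartlett}.

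\subsection{Contributions}

Our contribution is the proof of Theorem \ref{thm:main}, which rests on the identity \eqref{eq:shift}. To our knowledge this argument has not been given before. The bounds in that theorem should be credited to \cite{AM20,AM21}. Proposition \ref{prp:pooling} is a by-product, and the main proof does not depend on it.

\subsection{Notation}

Vectors and matrices are set in bold, and their entries are written $b_j$ and $S_{jj}$. Inequalities between vectors are read entry by entry. The symbol $\norm{\cdot}$ means the Euclidean norm of a vector and the spectral norm of a matrix. The index $i$ counts regions and the index $j$ counts neurons.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Affine-ReLU functions \& Lipschitz constants}

\subsection{ReLUs}

For $\by\in\mathbb{R}^m$, let $\relu(\by)$ be the vector with entries $\max(0,y_j)$. Since $\abs{\max(0,s)-\max(0,t)}\le\abs{s-t}$ for real $s$ and $t$, we have
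\begin{equation}
\norm{\relu(\by)-\relu(\by')}\le\norm{\by-\by'} .
\label{eq:nonexpansive}
\end{equation}
The ReLU matrix $\bR_{\by}$ is the diagonal matrix whose $j$th diagonal entry is $1$ if $y_j>0$ and $0$ otherwise. If one prefers the value $1$ at $y_j=0$, then Theorem \ref{thm:main} and its proof hold word for word.

\subsection{Local Lipschitz constants}

Fix $\bA\in\mathbb{R}^{m\times n}$, $\bb\in\mathbb{R}^m$, and a set of perturbations $\cX\subseteq\mathbb{R}^n$. As in \cite{AM20}, the nominal input $\bx_0$ has been absorbed into the bias, so $\bb$ is the nominal pre-activation. The local Lipschitz constant $L(\bx_0,\cX)$ is the least $L\ge0$ for which
\begin{equation}
\norm{\relu(\bA\bx+\bb)-\relu(\bb)}\le L\norm{\bx}\qquad\text{for all }\bx\in\cX .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nested bounding regions}

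Let $\bl\in\mathbb{R}^m$ be any vector such that
\begin{equation}
\bl\ge\bzero\qquad\text{and}\qquad\bA\bx\le\bl\quad\text{for all }\bx\in\cX .
\label{eq:l}
\end{equation}
Choose any scale factors $0=\beta_0<\beta_1<\dots<\beta_q=1$. The $i$th bounding region is $\{\by \mid \by\le\ybar_i\}$, where $\ybar_i\coloneqq\bb+\beta_i\bl$. For $i=1,\dots,q$ we put
\begin{equation}
\Delta\beta_i\coloneqq\beta_i-\beta_{i-1},\qquad
\Rbar_i\coloneqq\bR_{\ybar_i},\qquad
\Rbar\coloneqq\Rbar_q .
\label{eq:regions}
\end{equation}

The regions of \cite{AM20} are obtained by taking $l_j=\sup_{\bx\in\cX}(\bA\bx)_j$. The condition $\bl\ge\bzero$ says exactly that the regions are nested, as that paper's theorem and proof suppose. It is automatic when $\bzero\in\cX$, which is true of every domain treated there.\footnote{Nesting cannot simply be dropped. For $m=n=q=1$, $A=b=1$, $\cX=\{-2\}$ and $l=-2$, we would have $\Rbar=0$ although $L=1/2$. For an arbitrary bounded domain, the positive part of the supremum satisfies \eqref{eq:l}.}

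%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper bounds}

\subsection{The main bound}

The following statement contains Theorem 2 of \cite{AM20}, which is the bound by the weighted sum, together with Theorem 1 and Proposition 1 of that paper, which are the last two bounds.

\begin{thm}\label{thm:main}
Consider $\bA$, $\bb$, $\cX$ and bounding regions as in \eqref{eq:l} and \eqref{eq:regions}, and let $\bS\coloneqq\sum_{i=1}^q\Delta\beta_i\Rbar_i$. Then
\[
L(\bx_0,\cX)\;\le\;\norm{\bS\bA}\;\le\;\sum_{i=1}^q\Delta\beta_i\norm{\Rbar_i\bA}\;\le\;\norm{\Rbar\bA}\;\le\;\norm{\bA} .
\]
\end{thm}

\begin{proof}
Given $\bx\in\cX$, put $\bb'\coloneqq\bb+(\bI-\bS)\bA\bx$. We claim that
\begin{equation}
\relu(\bb')=\relu(\bb) .
\label{eq:shift}
\end{equation}
Fix $j$. Since $l_j\ge0$, the $j$th diagonal entries of $\Rbar_1,\dots,\Rbar_q$ are $k$ zeros followed by $q-k$ ones, for some $0\le k\le q$. Hence $S_{jj}=1-\beta_k$ and $b'_j=b_j+\beta_k(\bA\bx)_j$. If $k=0$, then $b'_j=b_j$. Otherwise $b_j$ and $b'_j$ are both at most $b_j+\beta_kl_j\le0$. This proves \eqref{eq:shift}, and so by \eqref{eq:nonexpansive},
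\[
\norm{\relu(\bA\bx+\bb)-\relu(\bb)}\le\norm{\bA\bx+\bb-\bb'}=\norm{\bS\bA\bx}\le\norm{\bS\bA}\,\norm{\bx} .
\]
This is the first inequality, and the second is the triangle inequality. The last two hold because $\sum_i\Delta\beta_i=1$ and setting rows to zero cannot increase a spectral norm.
\end{proof}

In words, a neuron that is off throughout the $k$th region can absorb the fraction $\beta_k$ of any perturbation with no effect on its output. We move that fraction into the bias, and only the remainder enters the estimate.

\subsection{Comparison with the secant bound}\label{sec:secant}

Suppose that the $\beta_i$ include every crossing point $-b_j/l_j$ that lies in $(0,1)$, which is the choice recommended in \cite{AM20}. If $l_j>0$, the number $\beta_k$ in the proof is then the point of $[0,1]$ nearest to $-b_j/l_j$, and so
\begin{equation}
S_{jj}=\frac{\max(0,b_j+l_j)-\max(0,b_j)}{l_j} .
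\label{eq:secant}
\end{equation}
These are the secant slopes of \cite{AM21}. The perturbation set in that paper is $\{\bD\bv \mid \norm{\bv}\le\epsilon\}$, where $\bD$ is a diagonal matrix of zeros and ones, and we may assume $\epsilon>0$. On this set $\bA\bx=\bA\bD\bx$, so Theorem \ref{thm:main} applied to $\bA\bD$ gives $L(\bx_0,\cX)\le\norm{\bS\bA\bD}$. Here $l_j$ is $\epsilon$ times the norm of the $j$th row of $\bA\bD$, so the value of $S_{jj}$ is irrelevant when $l_j=0$. We have thus recovered Theorem 2 of \cite{AM21} as well.

In the other direction, a proof of the nested-region bound by secants needs three ingredients before the final norm estimate. The first is the monotonicity of the difference quotient, either computed as in \cite{AM21} or quoted as a property of convex functions. The second is a comparison, such as \eqref{eq:secant}, between the extremal quotient and the weighted sum of the $\Rbar_i$. The third is a treatment of the case $l_j=0$, in which the quotient is undefined. This case matters for the non-negative balls of \cite{AM20}, where a row with only negative entries has $l_j=0$ although its output can change. In our proof, the identity \eqref{eq:shift} takes the place of all three.

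\subsection{Bounds with max pooling}\label{sec:pooling}

The shift only has to preserve the nominal output, so it can go further when the next operation discards more information. Consider a family of non-empty pooling windows $P\subseteq\{1,\dots,m\}$, with each index in at least one and at most $N$ of them. A ReLU followed by max pooling is the function $\bg$ with components
\[
g_P(\by)\coloneqq\max\Bigl(0,\ \max_{j\in P}y_j\Bigr).
\]
Let $c_j\coloneqq\min_{P\ni j}g_P(\bb)$, which is the level to which neuron $j$ can rise without changing the output.

\begin{prp}\label{prp:pooling}
Consider the setting of Theorem \ref{thm:main} with $\bl>\bzero$, and let $\widetilde{\bS}\coloneqq\sum_{i=1}^q\Delta\beta_i\bR_{\ybar_i-\bc}$. Then $\norm{\widetilde{\bS}\bA}\le\norm{\bS\bA}$, and
\[
\norm{\bg(\bA\bx+\bb)-\bg(\bb)}\le\sqrt{N}\,\norm{\widetilde{\bS}\bA}\,\norm{\bx}\qquad\text{for all }\bx\in\cX .
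\]
\end{prp}

Appendix \ref{sec:proofs} contains the proof. By comparison, multiplying the layer bound by the global bound for pooling gives the constant $\sqrt{N}\norm{\bS\bA}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}

Let $\bA=\diag(1,4)$ and $\bb=(1,-2)$, and let $\cX$ be the unit ball, so that we may take $\bl=(1,4)$. The scale factors $0,\frac12,1$ give $\Rbar_1=\diag(1,0)$, $\Rbar_2=\bI$ and $\bS=\diag(1,\frac12)$. The shifted bias is $\bb'=(1,-2+2x_2)$, whose ReLU is $(1,0)$ for every $\bx\in\cX$. The four bounds of Theorem \ref{thm:main} are $2$, $\frac52$, $4$ and $4$, and the first is attained at $\bx=(0,1)$.

If the two outputs are pooled in one window, then $N=1$ and $\bc=(1,1)$. Adding the scale factor $\frac34$ gives $\widetilde{\bS}=\diag(1,\frac14)$. Proposition \ref{prp:pooling} lowers the bound from $2$ to $1$, which is attained at $\bx=(1,0)$.

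%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We have derived the affine-ReLU bounds of Avant and Morgansen from one shift of the bias and one use of the global Lipschitz constant of the ReLU. The pooling bound shows that such a shift can serve two consecutive nonlinearities at once. It remains to be seen whether useful shifts can be computed across several affine layers, where multiplying layerwise bounds is often very conservative.

\section{Broader Impact}

This paper is theoretical and involves no data. A shorter proof may make sensitivity certificates built on these bounds easier to teach and to verify.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Appendix}

\subsection{Proof of the pooling bound}\label{sec:proofs}

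\begin{proof}[Proof of Proposition \ref{prp:pooling}]
By definition $\bc\ge\bzero$ and $\bc\ge\bb$. The first of these gives $0\le\widetilde{S}_{jj}\le S_{jj}$ for every $j$, and hence $\norm{\widetilde{\bS}\bA}\le\norm{\bS\bA}$.

Given $\bx\in\cX$, put $\bb'\coloneqq\bb+(\bI-\widetilde{\bS})\bA\bx$. Applying \eqref{eq:shift} with the bias $\bb-\bc$ gives $\relu(\bb'-\bc)=\relu(\bb-\bc)=\bzero$. Thus $\bb'\le\bc$, and so $0\le g_P(\bb')\le g_P(\bb)$ for every window $P$. If $g_P(\bb)>0$, choose $j\in P$ with $b_j=g_P(\bb)$. Then $c_j=b_j$, so the $j$th entry of $\ybar_i-\bc$ is $\beta_il_j>0$ for all $i\ge1$. It follows that $\widetilde{S}_{jj}=1$, and therefore $g_P(\bb')\ge b'_j=b_j=g_P(\bb)$. We conclude that $\bg(\bb')=\bg(\bb)$.

Finally, as in \cite{Bartlett}, any two vectors $\by$ and $\by'$ satisfy
\[
\norm{\bg(\by)-\bg(\by')}^2\le\sum_P\max_{j\in P}\abs{y_j-y'_j}^2\le N\norm{\by-\by'}^2 .
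\]
Taking $\by=\bA\bx+\bb$ and $\by'=\bb'$, whose difference is $\widetilde{\bS}\bA\bx$, completes the proof.
\end{proof}

\end{document}
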